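# Rockafellar's Sum Theorem in General Banach Spaces under a Sharp Energy Condition

Claude

*Autonomous unpublished manuscript*

Verona and Verona proved Rockafellar's sum theorem for $T+S$ in every Banach space when $T$ is $C_0$-maximal. For the same class we replace the interior point condition by a strictly weaker one. It asks that, in the interior of a closed convex set $K$ containing the domain of $S$, the norm of some element of $S(y)$ grow locally at most linearly with the energy of the sum. Neither domain needs interior points. Monotonicity of $S$ may be dropped if $S$ has convex values and a suitably closed graph and $T+S$ is monotone; the conclusion then concerns $T+S+N_K$. An example on $\ell^2\oplus c_0$ shows that no faster growth can be allowed. It also shows that, for this class, neither relative boundedness nor the Attouch–Brezis condition is sufficient.

Keywords: $C_0$-maximal operator, constraint qualification, maximally monotone operator, operator of type (FPV), perturbation, sum theorem.

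2020 Mathematics Subject Classification: Primary 47H05; secondary 47H14, 46B10, 49J53.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. We write $G(T)$ and $D_T$ for the graph and the domain of an operator $T:X\rightrightarrows X^*$, and $N_C$ for the normal cone operator of a closed convex set $C$. Rockafellar [9] showed that in a reflexive space the sum of two maximally monotone operators $T$ and $S$ is maximally monotone whenever

$$(*)\qquad D_T\cap\operatorname{int}D_S\neq\emptyset .$$

Yang [14] has recently shown that this fails in general Banach spaces; see also Boţ [4]. Some hypothesis on the operators is therefore needed.

Call $T$ *$C_0$-maximal* if $T+N_C$ is maximally monotone for every closed convex $C$ with $D_T\cap\operatorname{int}C\ne\emptyset$. Building on Borwein and Yao [3], Yao [16, Theorem 3.2] proved that $T+S$ is maximally monotone under $(*)$ if $T+N_{\overline{D_S}}$ is of type (FPV). Verona and Verona [12] gave a shorter proof when $T+N_{\overline{D_S}}$ is $C_0$-maximal. They also showed that $T+S$ is $C_0$-maximal if $T$ is. Since $S$ may be a normal cone operator, the class of operators $T$ in this last statement cannot be enlarged. We keep the class and weaken the assumptions on $S$, beginning with $(*)$.

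Let $K$ be a closed convex set with $D_T\cap\operatorname{int}K\neq\emptyset$. We say that $(T,S)$ satisfies the *energy condition on $K$* if every $w\in K\cap\overline{D_T}$ has a neighborhood $V$ for which there are $p\in\overline{D_T}\cap\operatorname{int}K$ and $r,M>0$ with the following property: for each $(y,t^*)\in G(T)$ with $y\in V\cap\operatorname{int}K$ there is $s^*\in S(y)$ such that

$$(E)\qquad r\|s^*\|\le\langle t^*+s^*,y-p\rangle+M .$$

We call $S$ *admissible* if its values are convex and, for every $\rho>0$, the set $\{(y,s^*)\in G(S):\|s^*\|\le\rho\}$ is norm$\times$weak$^*$ closed. Every maximally monotone operator is admissible.

**Main Result 1.1.** *Let $T$ be monotone and $S$ admissible. Assume that $T+S$ is monotone and that $(T,S)$ satisfies the energy condition on $K$.*

(a) *If $T+N_K$ is of type (FPV), then so is $T+S+N_K$. In particular, this sum is maximally monotone.*

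(b) *If $T+N_K$ is $C_0$-maximal, as it is when $T$ is $C_0$-maximal, then $T+S+N_K$ is $C_0$-maximal.*

*If $K=X$, or if $S$ is maximally monotone and $D_S\subseteq K$, then $T+S+N_K=T+S$.*

The bound in $(E)$ is linear in the energy $\langle t^*+s^*,y-p\rangle$. This is the exact threshold.

**Main Result 1.2.** *For a nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$ the following are equivalent.*

(i) $\limsup_{t\to\infty}\kappa(t)/t<\infty$.

(ii) *In every Banach space, $T+S$ is maximally monotone whenever $T$ is $C_0$-maximal, $S$ is maximally monotone, $0\in T(0)\cap S(0)$, and for each $(y,t^*)\in G(T)$ some $s^*\in S(y)$ satisfies $\|s^*\|\le\kappa(\langle t^*,y\rangle)$.*

**Remark 1.3.** (1) For maximally monotone operators, $(*)$ implies the energy condition on $\overline{D_S}$ (Corollary 4.2). Main Result 1.1 therefore contains the theorems of [12] and [16] quoted above. The converse implication fails: in Example 4.4 both domains are proper dense subspaces and $S$ is unbounded near every point of $D_T$.

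(2) In reflexive spaces, bounding an operator by its pairing goes back to the quasibounded operators of Browder and Hess [6]; see also Asfaw [1]. In general Banach spaces, locally inf bounded operators with closed convex domain were treated in [11], and operators with full domain in [15]. In $(E)$ the energy of $T$ also helps to control $S$.

(3) Two classical conditions from the reflexive theory do not suffice for $C_0$-maximal operators (Theorem 5.1). One is the relative bound of Brezis, Crandall and Pazy [5]. The other is the condition of Attouch–Brezis type [2] that $D_T-D_S$ be absorbing.

## 2. Notations, definitions, and known facts

Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. Operators called $C_0$-maximal or of type (FPV) are understood to be monotone with nonempty domain.

**Definition 2.1.** (a) A pair $(x,x^*)$ is *related to $T$ on* $U\subseteq X$ if $\langle t^*-x^*,y-x\rangle\ge0$ for all $(y,t^*)\in G(T)$ with $y\in U$. We omit "on $U$" when $U=X$.

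(b) $T$ is of *type (FPV)* if $x^*\in T(x)$ whenever $U$ is an open convex set meeting $D_T$, $x\in U$, and $(x,x^*)$ is related to $T$ on $U$.

Taking $U=X$ shows that operators of type (FPV) are maximally monotone.

**Proposition 2.2** ([10, Theorem 44.1], [12, Lemma 2.2]). *A $C_0$-maximal operator $T$ is of type (FPV). If $C$ is closed and convex and $D_T\cap\operatorname{int}C\neq\emptyset$, then $T+N_C$ is again $C_0$-maximal.*

**Theorem 2.3** ([7], [8]). (a) *If $S$ is maximally monotone and $\operatorname{int}D_S\ne\emptyset$, then $\overline{D_S}$ is convex, its interior is $\operatorname{int}D_S$, and $S$ is locally bounded there.*

(b) *The subdifferential of a proper lower semicontinuous convex function is maximally monotone.*

The next result is needed only in Section 5.

**Theorem 2.4** ([13], [10, Theorem 24.1(b)]). *Let $T$ and $S$ be maximally monotone and satisfy $(*)$. If*
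$$\inf\{\langle a^*-x^*,y-x\rangle:(y,a^*)\in G(T+S)\}\le0\quad\text{for all }(x,x^*)\in X\times X^*,$$
*then $T+S$ is maximally monotone.*

We shall also use the identity $N_{K\cap C}=N_K+N_C$ for closed convex sets whose interiors meet, and the following observation.

**Lemma 2.5.** *Let $K$ be closed and convex, $B[p,\rho]\subseteq K$, $x\in X$, $0\le\gamma<1$ and $w=p+\gamma(x-p)$. If $z\in\partial K$ and $\|z-w\|<(1-\gamma)\rho$, then $\gamma>0$ and $\langle\nu,x-z\rangle>0$ for some $\nu\in N_K(z)$.*

**Proof.** Choose $\nu\in N_K(z)$ of norm one. Then $\langle\nu,z-p\rangle\ge\rho$. Apply $\nu$ to the identity $\gamma(x-z)=(w-z)+(1-\gamma)(z-p)$. □

## 3. Preliminary results

In this section $T$ is of type (FPV) and $D=\overline{D_T}$. The first lemma is essentially known (see [10, Theorem 44.2] and [3]); we prove it in the form needed below.

**Lemma 3.1.** (a) *If $v\in D$ and $\delta>0$, there is $(y,t^*)\in G(T)$ with $\|y-v\|<\delta$ and $\langle t^*,y-v\rangle\le0$.*

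(b) *If $v\notin D$ and $\delta>\operatorname{dist}(v,D)$, then $\sup\{\langle t^*,v-y\rangle:(y,t^*)\in G(T),\ \|y-v\|<\delta\}=\infty$.*

(c) *$D$ is convex.*

**Proof.** (a) If $v\in D_T$, take $y=v$. Otherwise $(v,0)$ is not related to $T$ on $B(v,\delta)$.

(b) Let $d=\operatorname{dist}(v,D)$. Choose $b\in D_T$ and $0<\eta<d/2$ such that $U=[b,v]+B(0,\eta)\subseteq B(v,\delta)$. Choose $f\in X^*$ of norm one with $f(v-b)=\|v-b\|$. If $y\in U\cap D_T$, then $v-y=\theta(v-b)+u$ with $\theta\ge0$ and $\|u\|<\eta$. Hence $\theta\|v-b\|\ge d-\eta$ and $f(v-y)\ge d-2\eta$. For $\mu>0$ the pair $(v,\mu f)$ is not related to $T$ on $U$. So some $(y,t^*)\in G(T)$ with $y\in U$ satisfies $\langle t^*,v-y\rangle>\mu(d-2\eta)$.

(c) Let $v=\sum\lambda_ib_i$ be a convex combination, with $(b_i,b_i^*)\in G(T)$. On $G(T)$ we have $\langle t^*,v-y\rangle\le\sum\lambda_i\langle b_i^*,b_i-y\rangle$. By (b), $v\in D$. □

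For the rest of the section, $K$ is a closed convex set with $D_T\cap\operatorname{int}K\neq\emptyset$ and $T=T+N_K$. In particular, $D\subseteq K$.

**Lemma 3.2.** *Let $z\in D$ and $q\in D\cap\operatorname{int}K$. There are $(y_n,t_n^*)\in G(T)$ with $y_n\in\operatorname{int}K$ and $y_n\to z$ such that*
$$u_n:=(y_n-q)+n(y_n-z)\to0\quad\text{and}\quad\langle t_n^*,u_n\rangle\le0 .$$
*If $(z,z^*)$ is related to $T$ on $\operatorname{int}K$, then moreover $\limsup\langle t_n^*,y_n-q\rangle\le\langle z^*,z-q\rangle$.*

**Proof.** The point $v_n=(q+nz)/(n+1)$ lies in $D\cap\operatorname{int}K$. Apply Lemma 3.1(a) at $v_n$, with a radius $\delta<n^{-2}$ such that $B(v_n,\delta)\subseteq K$. Since $u_n=(n+1)(y_n-v_n)$, the first assertion follows. For the second, note that
$$\langle t_n^*,y_n-q\rangle\le-n\langle t_n^*,y_n-z\rangle\le-\langle z^*,n(y_n-z)\rangle$$
and that $n(y_n-z)\to q-z$. □

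**Lemma 3.3.** *If $z\in D$ and $(z,z^*)$ is related to $T$ on $\operatorname{int}K$, then $z^*\in T(z)$.*

**Proof.** Let $(b,b^*),(c,c^*)\in G(T)$ with $c\in\operatorname{int}K$, and let $0<\lambda<1$. Apply Lemma 3.2 with $q=(1-\lambda)b+\lambda c$. By monotonicity,
$$\langle t_n^*,y_n-q\rangle\ge(1-\lambda)\langle b^*,y_n-b\rangle+\lambda\langle c^*,y_n-c\rangle .$$
Letting $n\to\infty$ and then $\lambda\to0$ gives $\langle b^*,z-b\rangle\le\langle z^*,z-b\rangle$. Thus $(z,z^*)$ is related to the maximally monotone operator $T$. □

Assume now in addition that $S$ is admissible, that $A=T+S$ is monotone, and that $(T,S)$ satisfies the energy condition on $K$. Then $D_T\cap\operatorname{int}K\subseteq D_A$. A point $p\in D\cap\operatorname{int}K$ will be called a *base point for $V$* if it has the property required in the energy condition, for some $r,M>0$.

**Lemma 3.4.** *Let $p$ be a base point for a bounded set $V$, let $b\in D_A$ and let $0<\lambda\le1$. Then $p'=\lambda p+(1-\lambda)b$ is a base point for $V$.*

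**Proof.** By convexity, $p'\in D\cap\operatorname{int}K$. Fix $b^*\in A(b)$. If $y,t^*,s^*$ are as in $(E)$, the monotonicity of $A$ gives
$$\langle t^*+s^*,y-p'\rangle\ge\lambda(r\|s^*\|-M)-\|b^*\|\,\|y-b\| .$$
The last term is bounded on $V$. □

**Proposition 3.5.** *If $x\in D$ and $(x,0)$ is related to $A$ on a neighborhood of $x$, then $0\in A(x)$.*

**Proof.** Let $V,p,r,M$ be given by the energy condition at $x$. Fix finitely many $(b_i,b_i^*)\in G(T)$ with $b_i\in\operatorname{int}K$, $1\le i\le m$. Put
$$g_0(s^*)=r\|s^*\|-M,\qquad g_i(s^*)=\langle b_i^*+s^*,x-b_i\rangle .$$
We claim that, whenever $\lambda_0>0$ and $\lambda_1,\dots,\lambda_m\ge0$,

$$\sum_{i=0}^m\lambda_ig_i(s^*)\le0\quad\text{for some }s^*\in S(x).\tag{1}$$

We may suppose that $\sum_{i\ge0}\lambda_i=1$. Apply Lemma 3.2 with $z=x$ and $q=\lambda_0p+\sum_{i\ge1}\lambda_ib_i$. For large $n$ choose $s_n^*\in S(y_n)$ as in $(E)$ and put $a_n^*=t_n^*+s_n^*$. Eventually $\langle a_n^*,y_n-x\rangle\ge0$, and therefore
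$$\langle a_n^*,y_n-q\rangle\le\langle a_n^*,u_n\rangle\le\|u_n\|\,\|s_n^*\| .$$
Expanding $y_n-q$ and using $(E)$, we obtain

$$\lambda_0(r\|s_n^*\|-M)+\sum_{i\ge1}\lambda_i\langle a_n^*,y_n-b_i\rangle\le\|u_n\|\,\|s_n^*\| .\tag{2}$$

Since $b_i\in D_A$ and $A$ is monotone, the sum in (2) is bounded below. As $u_n\to0$, the sequence $(s_n^*)$ is bounded. It has a weak$^*$ cluster point $s^*$, which belongs to $S(x)$ by admissibility. The monotonicity of $T$ gives $\langle a_n^*,y_n-b_i\rangle\ge\langle b_i^*+s_n^*,y_n-b_i\rangle$. Inserting this in (2) and passing to the limit along a subnet proves (1).

Consider the nonempty convex set
$$\Gamma=\{\xi\in\mathbb R^{m+1}:\text{ some }s^*\in S(x)\text{ satisfies }g_i(s^*)\le\xi_i\text{ for }0\le i\le m\}.$$
It is closed, because the $g_i$ are weak$^*$ lower semicontinuous and the sublevel sets of $g_0$ in $S(x)$ are weak$^*$ compact. If $0\notin\Gamma$, separation yields $\lambda_i\ge0$ with $\sum\lambda_ig_i\ge1$ on $S(x)$. Since $g_0\ge-M$, we may increase $\lambda_0$ by $1/(2M)$ and still have $\sum\lambda_ig_i\ge1/2$ on $S(x)$. This contradicts (1), so $0\in\Gamma$.

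The finite family was arbitrary and $S(x)\cap\{g_0\le0\}$ is weak$^*$ compact. Hence a single $s^*\in S(x)$ satisfies $\langle b^*+s^*,x-b\rangle\le0$ for all $(b,b^*)\in G(T)$ with $b\in\operatorname{int}K$. By Lemma 3.3, $-s^*\in T(x)$. □

**Proposition 3.6.** *Let $U$ be an open convex set meeting $D_A$ and let $x\in U$. If $(x,0)$ is related to $A$ on $U$, then $x\in D$.*

**Proof.** Suppose that $x\notin D$.

*Step 1: choice of a base point.* Take $b\in D_A\cap U$. Let $w_0=b+\gamma_0(x-b)$ be the last point of $[b,x]$ in $D$. Let $V$ be a bounded open neighborhood of $w_0$ with a base point $p_0$. For $0<\lambda<1$ put $p_\lambda=\lambda p_0+(1-\lambda)b$, and let $w_\lambda=p_\lambda+\gamma_\lambda(x-p_\lambda)$ be the last point of $[p_\lambda,x]$ in $D$.

Since $D$ is closed, $\limsup_{\lambda\to0}\gamma_\lambda\le\gamma_0$. On the other hand,
$$p_\lambda+\frac{(1-\lambda)\gamma_0}{1-\lambda\gamma_0}(x-p_\lambda)=\frac{\lambda(1-\gamma_0)p_0+(1-\lambda)w_0}{1-\lambda\gamma_0}\in D .$$
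Thus $\gamma_\lambda\to\gamma_0$ and $w_\lambda\to w_0$. Fix $\lambda$ such that $p=p_\lambda\in U$ and $w=w_\lambda\in V$, and write $\gamma=\gamma_\lambda<1$. By Lemma 3.4, $p$ is a base point for $V$, with constants $r,M$, say.

*Step 2: an estimate near $w$.* Put $x_\theta=p+\theta(x-p)$. Choose $\rho,\delta>0$ such that
$$B[p,\rho]\subseteq K,\qquad B(w,\delta)\subseteq U\cap V,\qquad 6\delta\le(1-\gamma)r,\qquad\delta<(1-\gamma)\rho .$$
Let $0\le\theta\le(1+\gamma)/2$ with $x_\theta\in B(w,\delta)$. Let $(y,t^*)\in G(T)$ with $y\in B(w,\delta)\cap\operatorname{int}K$. Choose $s^*$ as in $(E)$ and put $a^*=t^*+s^*$. Then

$$\begin{aligned}\langle t^*,y-x_\theta\rangle&=\theta\langle a^*,y-x\rangle+(1-\theta)\langle a^*,y-p\rangle-\langle s^*,y-x_\theta\rangle\\&\ge(1-\theta)(r\|s^*\|-M)-2\delta\|s^*\|\ \ge\ \delta\|s^*\|-M .\end{aligned}\tag{3}$$

*Step 3: a boundary point of $K$ in $D_T$.* Choose $\theta\in(\gamma,(1+\gamma)/2]$ with $\|x_\theta-w\|<\delta/2$. Then $x_\theta\notin D$. By Lemma 3.1(b) there is $(z,z^*)\in G(T)$ with $\|z-x_\theta\|<\delta/2$ and $\langle z^*,x_\theta-z\rangle>M$. Since $z\in B(w,\delta)$, (3) shows that $z\notin\operatorname{int}K$. Thus $z\in\partial K$. By Lemma 2.5, $\gamma>0$ and $\langle\nu,x-z\rangle>0$ for some $\nu\in N_K(z)$.

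*Step 4: $z\in D_S$.* Choose now $\theta\in(0,\gamma)$ with $q=x_\theta\in B(w,\delta)$. Then $q\in D\cap\operatorname{int}K$. Lemma 3.2 gives $(y_n,t_n^*)\in G(T)$ with $y_n\in\operatorname{int}K$, $y_n\to z$, and $\langle t_n^*,y_n-q\rangle$ bounded above. By (3), the corresponding elements $s_n^*\in S(y_n)$, defined for large $n$, are bounded. Admissibility gives $z\in D_S$.

Take $a^*\in A(z)$. Since $T=T+N_K$, we have $a^*+\mu\nu\in A(z)$ for all $\mu\ge0$. But $z\in U$ and $\langle a^*+\mu\nu,z-x\rangle\to-\infty$ as $\mu\to\infty$. This contradicts the assumption on $(x,0)$. □

**Remark 3.7.** Approaching $z$ from the interior and using the monotonicity of $T$ at $z$, as in Step 4, is an idea of Yao [16], simplified in [12]. Here estimates (2) and (3) take the place of the local boundedness of $S$. The separation argument in Proposition 3.5 takes the place of Theorem 2.4, which is not available without a condition such as $(*)$.

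## 4. Main result

**Theorem 4.1.** *Let $T$ be monotone, $S$ admissible and $T+S$ monotone, and let $(T,S)$ satisfy the energy condition on $K$. If $T+N_K$ is of type (FPV), then so is $T+S+N_K$. If $T+N_K$ is $C_0$-maximal, then so is $T+S+N_K$.*

**Proof.** The operators $T$ and $T+N_K$ agree on $\operatorname{int}K$, so the hypotheses persist when $T$ is replaced by $T+N_K$. After this replacement we are, in both cases, in the setting of Section 3 (Proposition 2.2). The operator in the conclusion is $A=T+S$, and $D_A\ne\emptyset$.

Let $U$ be an open convex set meeting $D_A$, let $x\in U$, and let $(x,x^*)$ be related to $A$ on $U$. Replacing $S$ by $S-x^*$ preserves the hypotheses; on bounded neighborhoods only the constant $M$ changes. So we may assume that $x^*=0$. Proposition 3.6 gives $x\in D$, and Proposition 3.5 gives $0\in A(x)$. Thus $A$ is of type (FPV).

Suppose now that $T$ is $C_0$-maximal. Let $C$ be closed and convex, and let $b\in D_A\cap\operatorname{int}C$. By Lemma 3.4, a base point for a bounded set can be moved toward $b$ until it lies in $\operatorname{int}C$. Hence $D_T$ meets the interior of $K'=K\cap C$, and $(T,S)$ satisfies the energy condition on $K'$. The operator $T+N_{K'}=T+N_C$ is of type (FPV) by Proposition 2.2. By the first part, $A+N_C=T+S+N_{K'}$ is maximally monotone. □

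If $S$ is maximally monotone and $D_S\subseteq K$, then $S+N_K$ is a monotone extension of $S$ and so equals $S$. Together with Proposition 2.2, this completes the proof of Main Result 1.1.

**Corollary 4.2.** *Let $T$ and $S$ be maximally monotone and satisfy $(*)$. Then the energy condition holds on $K=\overline{D_S}$. Consequently, if $T+N_K$ is of type (FPV), respectively $C_0$-maximal, then so is $T+S$.*

**Proof.** We use the standard estimate of [12, Lemma 3.13]. Take $(p,p^*)\in G(T)$ with $p\in\operatorname{int}D_S$. By Theorem 2.3(a), $K$ is convex, $\operatorname{int}K\subseteq D_S$, and $S$ is bounded by some $c$ on a ball $B[p,r]\subseteq D_S$. For $(y,s^*)\in G(S)$ and $\|u\|\le r$, monotonicity gives $\langle s^*,p+u-y\rangle\le c(\|y-p\|+r)$. For $t^*\in T(y)$ it gives $\langle t^*,p-y\rangle\le\|p^*\|\,\|y-p\|$. Adding these and taking the supremum over $u$ yields $(E)$ on every bounded set. □

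**Corollary 4.3.** *Let $T$ be $C_0$-maximal and let $F:\overline{D_T}\to X^*$ be norm-to-weak$^*$ continuous. If $T+F$ is monotone, then it is $C_0$-maximal.*

**Proof.** The map $F$ is admissible, and it is locally bounded by the uniform boundedness principle. Hence $(E)$ holds with $K=X$ and any $p\in D_T$. □

**Example 4.4.** Let $X=\ell^1$ and let $G:\ell^1\to\ell^\infty$ be any bounded monotone linear operator. Put
$$T(y)=(ny_n)_n+Gy,\qquad S(y)=(n|y_n|y_n)_n,$$
each defined where the sequence is bounded. Both $S$ and $T-G$ are subdifferentials. Subdifferentials are $C_0$-maximal, by Theorem 2.3(b) and the convex sum rule. So $T$ is $C_0$-maximal by Corollary 4.2. On $D_T\subseteq D_S$ we have
$$\|S(y)\|_\infty\le\sum ny_n^2\le\langle T(y)+S(y),y\rangle .$$
Thus Theorem 4.1 applies with $K=X$, and $T+S$ is $C_0$-maximal.

Here $D_T$ and $D_T-D_S=D_S$ are proper dense subspaces, so both $(*)$ and the Attouch–Brezis condition fail. Perturbing one distant coordinate shows that $S$ is unbounded on every nonempty relatively open subset of $D_T$.

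## 5. Optimality

**Theorem 5.1.** *Let $\kappa:[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{t\to\infty}\kappa(t)/t=\infty$. On a space $X$ isomorphic to $\ell^2\oplus c_0$ there are a $C_0$-maximal operator $T$ and a single-valued maximally monotone operator $S$, with $0\in T(0)\cap S(0)$ and $D_T\subseteq D_S$, such that:*

(a) *$\|S(y)\|\le\kappa(\langle t^*,y\rangle)$ and $\|S(y)\|^2\le\|t^*\|$ for all $(y,t^*)\in G(T)$, but $T+S$ is not maximally monotone;*

(b) *for some closed hyperplane $Y$ we have $D_T-Y=X$, but $T+N_Y$ is not maximally monotone.*

The second inequality in (a) gives $\|S(y)\|\le\varepsilon\|t^*\|+1/(4\varepsilon)$ for every $\varepsilon>0$. Thus $S$ has relative bound zero with respect to $T$.

We use the block maps of Yang [14] and his device of excluding points from a graph by a Lipschitz profile that leaves $\ell^1$. The additional task is to exclude enough points to spoil the two sums while retaining $C_0$-maximality.

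Let $I=\mathbb N\times\mathbb N$. For $m\in\ell^1(I)$ put
$$(\sigma m)_i=\sum_jm_{ij},\qquad(Lm)_{ij}=m_{ij}+2\sum_{l>j}m_{il}.$$
Then $\sigma$ maps $\ell^1(I)$ onto $\ell^1\subset\ell^2$, $L$ maps $\ell^1(I)$ into $c_0(I)$, and

$$\langle m',Lm\rangle+\langle m,Lm'\rangle=2(\sigma m,\sigma m')_{\ell^2}.\tag{4}$$

Let $Z=\ker\sigma$.

**Lemma 5.2.** (a) *If $u\in c_0(I)$, $m\in\ell^1(I)$ and $\langle z,u\rangle=\langle m,Lz\rangle$ for all $z\in Z$, then $u=-Lm$.*

(b) *$L(Z)$ is dense in $c_0(I)$.*

(c) *Given $\zeta\in\ell^1$, $u\in c_0(I)$ and $\varepsilon>0$, there is $m$ with $\sigma m=\zeta$, $\|Lm+u\|<\varepsilon$ and $\langle m,-Lm-u\rangle<\varepsilon$.*

**Proof.** (a) By (4), $u+Lm$ annihilates $Z$. It is therefore constant on each row, and hence zero.

(b) If $m$ annihilates $L(Z)$, then $Lm=0$ by (a). Subtracting consecutive entries gives $m_{ij}+m_{i,j+1}=0$, so $m=0$.

(c) Suppose first that $u=-Lm_1$. By (b), we can choose $m\in\sigma^{-1}(\zeta)$ with $\|Lm+u\|$ arbitrarily small. By (4),
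$$\langle m,-Lm-u\rangle=-\|\sigma(m-m_1)\|_2^2+\langle m_1,-Lm-u\rangle\le\|m_1\|\,\|Lm+u\| .$$

Suppose next that $u$ is not in the range of $L$. Then $\{(Lz,\langle z,u\rangle):z\in Z\}$ is dense in $c_0(I)\times\mathbb R$. Indeed, an annihilating pair $(m,c)$ satisfies $Lm=cu$ by (a), so $c=0$, and then $m=0$ by (b). We can thus choose $m\in\sigma^{-1}(\zeta)$ with $\|Lm+u\|<\varepsilon$ and $\langle m,u\rangle\ge0$. For this $m$ we have $\langle m,-Lm-u\rangle\le0$. □

Let $H=\ell^2(\mathbb N;\mathbb R^2)$, with blocks written $h_n=(h_n',h_n'')$. Let $H_0$ be the subspace of finitely supported elements. Define $\bar h\in H\setminus H_0$ by $\bar h_n=(2^{-n},0)$, and put $\delta_n=2^{-n}n^{-2}$. By the assumption on $\kappa$, there is an increasing sequence $(a_n)$ with

$$a_n\ge n^34^n,\qquad\kappa(a_n\delta_n^2/2)\ge na_n/\delta_n .\tag{5}$$

Let $\psi_n:\mathbb R\to\mathbb R$ be odd, continuous and nondecreasing, equal to $0$ on $[0,\delta_n]$ and to $a_n/\delta_n$ on $[2\delta_n,\infty)$. Define $(\Lambda h)_n=a_nh_n$ and $(\Psi h)_n=(0,\psi_n(h_n''))$. For $h\in H_0$ put
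$$F_0(h)=(\Lambda h,h-\bar h),\qquad F(h)=(\Lambda h+\Psi h,h-\bar h).$$
Both functions are sums of contributions from the individual blocks, and $F\ge F_0$. Finally, let
$$W=\{h\in H_0:F_0(h)\ge1\},\qquad W'=\{h\in H_0:F(h)\ge1,\ h_1''\ne0\}.$$

**Lemma 5.3.** *There is a set $R\subseteq\{0\}\cup W\cup W'$ that contains $0$, is a countable union of points and segments, and has the following properties.*

(a) *For $h\in H$ and $\varepsilon>0$, some $k\in R$ satisfies $\|k-h\|<\varepsilon$ and $(\Lambda k,k-h)<\varepsilon$.*

(b) *Any two nonempty open subsets of $H$ are joined by a segment contained in $R$.*

**Proof.** Put $\tau_n=(-n2^n/a_n,0)\in\mathbb R^2$. Then $|\tau_n|\le\delta_n$, and $\tau_n$, placed in block $n$, contributes at least $n$ to $F_0$. Hence every segment in $H_0$ is carried into $W$ by adding $\tau_n$ in block $n$, for all large $n$. Doing this for a countable dense family of pairs of endpoints gives countably many segments that ensure (b).

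For (a), we first show that for each $n$ and each $\eta\in\mathbb R^2$ there is $t\in\mathbb R^2$ such that
$$|t|\le|\eta|+\delta_n,\qquad a_n\,t\cdot(t-\eta)\le5/n,$$
and such that $t$, placed in block $n$, contributes at least $n$ to $F$.

If $|\eta|\le4\delta_n$, take $t=\tau_n$. Then $a_n\,t\cdot(t-\eta)\le n2^n\cdot5\delta_n=5/n$.

If $|\eta|>4\delta_n$, take $t=\eta/2\pm(0,|\eta|/2)$, with the sign chosen so that $|t''|\ge|\eta|/2>2\delta_n$. Then $t\cdot(t-\eta)=0$ and $|t|\le|\eta|$. The contribution to $F$ is at least $-a_n|\bar h_n|^2/4+2a_n\ge n$.

Given $h$ and $\varepsilon$, truncate $h$ to its first $N$ blocks, with an error less than $\varepsilon/2$. In a block $n>N$, insert the vector $t$ corresponding to $\eta=h_n$. For large $n$, the resulting $k\in H_0$ satisfies the two inequalities in (a), and $F(k)>1$. After a small change in the first block we also have $k\in W'$.

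For fixed $k$ and $\varepsilon$, the inequalities in (a) define an open set of vectors $h$. Since $H$ is separable, countably many $k\in W'$ suffice for all $h$ and all $\varepsilon=1/j$. Let $R$ consist of these points, the segments above, and $0$. □

Write $R=\bigcup R_j$, where $\{0\}=R_1\subseteq R_2\subseteq\cdots$ and each $R_j$ is a compact subset of a finite-dimensional subspace of $H_0$.

**Lemma 5.4.** *There is a $1$-Lipschitz map $g:H\to\ell^2$ with $g(0)=0$ and $\|g\|_2\le1$ such that $g(h)\in\ell^1$ if and only if $h\in R$. Moreover, $\|g(h)\|_1\ge\|\Psi h\|^2$ on $R$.*

**Proof.** Let $c_j=1+\sup_{R_{j+1}}\|\Psi\|^2$ and $d_j=\operatorname{dist}(\cdot,R_j)$. The functions
$$c_j\big(\min\{1,ld_j\}-\min\{1,(l-1)d_j\}\big),\qquad j,l\ge1,$$
are nonnegative, bounded and Lipschitz, and they vanish at $0$. Their sum at $h$ is $\sum_{j:\,h\notin R_j}c_j$. This is finite exactly on $R$, where it is at least $\|\Psi h\|^2$.

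Enumerate these functions as $\varphi_1,\varphi_2,\dots$. Choose integers $N_i\ge1$ with $N_i\ge2^i\max\{\operatorname{Lip}\varphi_i,\sup\varphi_i\}^2$. Let $g$ have, for each $i$, exactly $N_i$ coordinates equal to $\varphi_i/N_i$. This preserves the sum and gives the stated bounds in $\ell^2$. □

**Proof of Theorem 5.1.** Let $X=H\times c_0(I)$ with the maximum norm. Define
$$G(T)=\big\{\big((h,-Lm),(\Lambda h,m)\big):h\in R,\ m\in\ell^1(I),\ \sigma m=g(h)\big\}.$$
Let $S(h,u)=(\Psi h,0)$ whenever $\Psi h\in H$. This is the subdifferential of $(h,u)\mapsto\sum_n\int_0^{h_n''}\psi_n$, so $S$ is maximally monotone. Clearly $D_T\subseteq D_S$ and $0\in T(0)\cap S(0)$. The operator $T$ is monotone by (4), because $g$ is $1$-Lipschitz and $a_n\ge2$. Lemmas 5.3(a) and 5.2(c) show that

$$\text{for every }v\in X\text{ there are }(y_n,t_n^*)\in G(T)\text{ with }y_n\to v\text{ and }\limsup\langle t_n^*,y_n-v\rangle\le0 .\tag{6}$$

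*Step 1: $T$ is maximally monotone.* Let $((h,u),(h^*,m))$ be related to $T$. Test this against the points $((0,-Lz),(0,z))\in G(T)$, $z\in Z$. The resulting expression is affine in $z$ and nonnegative, so its linear part $\langle m,Lz\rangle-\langle z,u\rangle$ vanishes. By Lemma 5.2(a), $u=-Lm$. Now (4) gives

$$(\Lambda k-h^*,k-h)\ge\|g(k)-\sigma m\|_2^2\qquad(k\in R).\tag{7}$$

Letting $k\to h$ as in Lemma 5.3(a), we find that $g(h)=\sigma m\in\ell^1$. Hence $h\in R\subseteq H_0$.

Next let $d\in H_0$ and $\theta>0$, and let $k\to v=h+\theta d$ as in Lemma 5.3(a). Since
$$(\Lambda k,k-h)=(\Lambda k,k-v)+\theta(k,\Lambda d),$$
(7) yields $(\Lambda v-h^*,d)\ge0$. Letting $\theta\to0$ and varying $d$ gives $h^*=\Lambda h$. Thus the pair belongs to $G(T)$.

*Step 2: if $C$ is closed and convex with nonempty interior, then $D_T\cap\partial C$ is dense in $\partial C$.* Let $\hat g(h)\in c_0(I)$ have first column $g(h)$ and zeros elsewhere. The map $\Phi(h,u)=(h,u-\hat g(h))$ is a homeomorphism of $X$. Since $L\hat g(h)=\hat g(h)$ for $h\in R$, we have $D_T=\Phi(R\times L(Z))$.

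Let $w\in\partial C$ and let $B$ be any open ball centered at $\Phi^{-1}(w)$. The open sets $B\cap\Phi^{-1}(\operatorname{int}C)$ and $B\cap\Phi^{-1}(X\setminus C)$ are nonempty. By Lemmas 5.3(b) and 5.2(b), they are joined by a segment in $R\times L(Z)$. Its image under $\Phi$ is a path in $D_T\cap\Phi(B)$, and this path meets $\partial C$.

*Step 3: $T$ is $C_0$-maximal.* Let $C$ be closed and convex, and let $(p,p^*)\in G(T)$ with $p\in\operatorname{int}C$. We verify the inequality of Theorem 2.4 for $T+N_C$ at an arbitrary pair $(x,x^*)$.

If $x\notin C$, the segment $[p,x]$ meets $\partial C$. By Step 2 and Lemma 2.5, there are $z\in D_T\cap\partial C$ and $\nu\in N_C(z)$ with $\langle\nu,x-z\rangle>0$. The infimum is then $-\infty$.

If $x\in C$, apply (6) to $v=(1-\theta)x+\theta p\in\operatorname{int}C$, where $0<\theta<1$. Eventually $y_n\in C$, and
$$(1-\theta)\langle t_n^*-x^*,y_n-x\rangle\le\langle t_n^*-x^*,y_n-v\rangle-\theta\langle p^*-x^*,y_n-p\rangle .$$
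So the infimum is at most $\theta\langle p^*-x^*,p-x\rangle$. Letting $\theta\to0$ shows that it is at most $0$.

*Step 4: the bounds on $S$.* Let $y=(h,-Lm)$ and $t^*=(\Lambda h,m)\in T(y)$. Then
$$\|t^*\|\ge\|m\|_1\ge\|g(h)\|_1\ge\|S(y)\|^2 .$$
Also $\langle t^*,y\rangle=(\Lambda h,h)-\|g(h)\|_2^2\ge(\Lambda h,h)/2$. If $\Psi h\ne0$, let $N$ be the last index with $|h_N''|>\delta_N$. By (5),
$$\|S(y)\|\le Na_N/\delta_N\le\kappa(a_N\delta_N^2/2)\le\kappa(\langle t^*,y\rangle).$$
If $\Psi h=0$, this bound is trivial.

*Step 5: the two sums.* Put $\bar x=(\bar h,0)$. Since $\bar h\notin H_0$, we have $\bar x\notin D_T$. With $y,t^*$ as in Step 4,
$$\langle t^*+S(y),y-\bar x\rangle=F(h)-\|g(h)\|_2^2\ge0,$$
because either $h=0$ or $F(h)\ge1$. Thus $(\bar x,0)$ is related to $T+S$, which proves (a).

Let $Y=\{(h,u):h_1''=0\}$, so that $\bar x\in Y$. By Lemma 5.3(b), $h_1''$ takes every real value on $R$. Hence $D_T-Y=X$. If $y\in D_T\cap Y$, then $h\in\{0\}\cup W$. For $\nu\in N_Y(y)$ we therefore have
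$$\langle t^*+\nu,y-\bar x\rangle=F_0(h)-\|g(h)\|_2^2\ge0 .$$
Thus $(\bar x,0)$ is related to $T+N_Y$, which proves (b). □

**Proof of Main Result 1.2.** If (i) holds, then $\kappa(t)\le c(1+t)$ for some $c>0$. For operators as in (ii) we have $\langle s^*,y\rangle\ge0$. So $(E)$ holds with $K=X$, $p=0$, $r=1/c$ and $M=1$, and Theorem 4.1 applies. If (i) fails, then so does (ii), by Theorem 5.1(a). □

## References

[1] T. M. Asfaw: *Maximality theorems on the sum of two maximal monotone operators and application to variational inequality problems*, Abstr. Appl. Anal. (2016), art. 7826475.

[2] H. Attouch, H. Brezis: *Duality for the sum of convex functions in general Banach spaces*, in: Aspects of Mathematics and its Applications, Elsevier (1986) 125–133.

[3] J. M. Borwein, L. Yao: *Sum theorems for maximally monotone operators of type (FPV)*, J. Aust. Math. Soc. 97 (2014) 1–26.

[4] R. I. Boţ: *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).

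[5] H. Brezis, M. G. Crandall, A. Pazy: *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. 23 (1970) 123–144.

[6] F. E. Browder, P. Hess: *Nonlinear mappings of monotone type in Banach spaces*, J. Funct. Anal. 11 (1972) 251–294.

[7] R. T. Rockafellar: *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. 16 (1969) 397–407.

[8] R. T. Rockafellar: *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. 33 (1970) 209–216.

[9] R. T. Rockafellar: *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[10] S. Simons: *From Hahn–Banach to Monotonicity*, 2nd ed., Lecture Notes in Mathematics 1693, Springer (2008).

[11] A. Verona, M. E. Verona: *Regular maximal monotone operators and the sum theorem*, J. Convex Analysis 7 (2000) 115–128.

[12] A. Verona, M. E. Verona: *On Rockafellar's sum theorem in general Banach spaces*, J. Convex Analysis 29 (2022) 381–390.

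[13] M. D. Voisei: *The sum and chain rules for maximal monotone operators*, Set-Valued Analysis 16 (2008) 461–476.

[14] W. Yang: *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).

[15] L. Yao: *The sum of a maximal monotone operator of type (FPV) and a maximal monotone operator with full domain is maximal monotone*, Nonlinear Analysis 74 (2011) 6144–6152.

[16] L. Yao: *Maximality of the sum of the subdifferential operator and a maximally monotone operator*, Linear Nonlinear Analysis 1 (2015) 95–108.
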